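# Exact Minimax Redundancy of Piecewise-Stationary Memoryless Sources, Approached with Linear Per-Letter Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract—** The minimax redundancy of memoryless sources with $C$ abrupt changes in $N$ letters is determined to within $o(1)$ per stationary segment, uniformly for $C=o(N)$, in both the pointwise and the average sense. The constant term is given by an explicit integral operator on the probability simplex. A strongly sequential scheme with linear per-letter complexity, which knows neither $N$ nor $C$, exceeds this value by at most $\varepsilon$ per segment plus a single term $(1+\varepsilon)\ln\ln N+O(1)$. This improves the bound of Shamir and Merhav, in which every segment pays an unbounded excess. The $\ln\ln N$ term is shown to be necessary, and its possible replacements are characterized by a series test.

**Index Terms—** Change points, Jeffreys prior, minimax redundancy, piecewise-stationary memoryless source, strongly sequential coding, universal coding, weighting.

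## I. Introduction

For stationary memoryless sources, the cost of universal coding is known up to a vanishing term [1], [16], [17]. Much less is known when the letter probabilities may change. The simplest such model is the *piecewise-stationary memoryless source* (PSMS). It emits $N$ letters from an alphabet of size $r$ in $K=C+1$ segments, whose distributions and boundaries are unknown. We identify codes with probability assignments, and measure redundancy in nats without dividing by $N$.

Merhav [8] showed that for fixed $C$ the redundancy grows as $(\frac{r-1}{2}K+C)\ln N$. Willems [14] computed mixtures of Krichevsky–Trofimov (KT) estimates [7] over all segmentations by state diagrams of linear and quadratic per-letter complexity, with somewhat larger coefficients. Shamir and Merhav [11, Theorem 1] attained the optimal coefficient with linear per-letter complexity. Their scheme is *strongly sequential*, meaning that it does not use $N$, and its pointwise redundancy is at most

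$$\Big(\frac{r-1}{2}K+C\Big)\ln\frac NK+\varepsilon K\ln\frac NK+O(K).\tag{1}$$

A variant replaces the second term by $O(K\ln\ln(N/K))$.

Other work has mainly addressed computation. The schemes of [4], [13], [15] trade redundancy for speed, and Shamir and Costello [10] attain the leading term with fixed complexity under regularity conditions. Methods that learn the rate of transitions are treated in [6], [9]. To our knowledge, even when $N$ and $C$ are known, the best upper bounds contain an unmatched $O(K)$ term, and the lower bounds identify only the leading term.

In this paper we close this gap. We find the minimax redundancy to within $o(K)$, hence to within $o(1)$ for fixed $C$. In particular, it equals

$$\Big(\frac{r-1}{2}K+C\Big)\ln\frac NK+\kappa K+o(K)+O(1),\tag{2}$$

with an explicit constant $\kappa$ for each of the two criteria. We then improve (1), with the same order of complexity, to

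$$\Big(\frac{r-1}{2}K+C\Big)\ln\frac NK+(\kappa+\varepsilon)K+(1+\varepsilon)\ln\ln N+O(1)\tag{3}$$

for all sufficiently large $N/K$. None of the three coefficients can be lowered, apart from the $\varepsilon$'s.

The constant $\kappa$ reflects the fact that the data do not determine a transition time exactly, so it is wasteful to describe it exactly. This observation is familiar in minimum message length inference [3], and the random walk that quantifies it appears in Hinkley [5]. We also use Xie and Barron's idea of enlarging Jeffreys' prior near the boundary [16], [17], Willems' diagram [14], grids of switching rates as in [9], and silent states as in [6]. The new elements are a dependent prior on neighboring segments, a matching law for segment lengths, and the converses.

Section II gives definitions, and Section III states the minimax formula. Section IV constructs a code that attains it. Section V presents the strongly sequential scheme, and Section VI determines the cost of not knowing $N$. Section VII concludes. The longer proofs are in the appendices.

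## II. Notation and Definitions

Fix an alphabet $\Sigma$ of size $r\ge2$, and put $d=r-1$ and $\alpha=1+d/2$. Let $\Delta$ be the simplex of distributions on $\Sigma$, with the maximum norm. The unnormalized Jeffreys measure is $dJ=\prod_u\theta(u)^{-1/2}d\theta$, with total mass $|J|=\pi^{r/2}/\Gamma(r/2)$. For a count vector $v$, write

$$\theta^v=\prod_u\theta(u)^{v_u},\qquad B(v)=\int\theta^v\,dJ=\frac{\prod_u\Gamma(v_u+1/2)}{\Gamma(\sum_uv_u+r/2)}.$$

A *path* $T$ consists of times $1=t_0<t_1<\dots<t_{C+1}=N+1$. Segment $i$ begins at $t_i$ and has length $\ell_i=t_{i+1}-t_i$ and count vector $v_i$. For $\Theta=(\theta_0,\dots,\theta_C)\in\Delta^K$, the PSMS is $P(x\mid\Theta,T)=\prod_i\theta_i^{v_i}$. Neighboring parameters may coincide, so sources with fewer transitions are included. We write $m=N/K$.

The *pointwise* and *average* redundancies of a nonnegative function $Q$ on $\Sigma^N$ are

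$$R^{\rm pw}(Q;N,C)=\sup_{\Theta,T}\max_x\ln\frac{P(x\mid\Theta,T)}{Q(x)},\qquad R^{\rm av}(Q;N,C)=\sup_{\Theta,T}E_{\Theta,T}\ln\frac{P(X\mid\Theta,T)}{Q(X)}.$$

Their infima over probability distributions $Q$ are $R^{\rm pw}(N,C)$ and $R^{\rm av}(N,C)$. A statement without a superscript applies to both. By [12],

$$R^{\rm pw}(N,C)=\ln\sum_x\max_{\Theta,T}P(x\mid\Theta,T).\tag{4}$$

For any prior on $(\Theta,T)$, with mixture $\bar P$, averaging over the prior gives

$$R^{\rm av}(Q;N,C)\ge I(\Theta,T;X)+{\rm KL}(\bar P\|Q).\tag{5}$$

A strongly sequential assignment is a single probability measure on infinite sequences.

Next consider an isolated transition. Let $Y_n$, $n\in\mathbb Z$, be independent, with law $\theta$ for $n<0$ and $\theta'$ for $n\ge0$. The likelihood ratios for moving the transition are $\Lambda_0=1$ and, for $k\ge1$,

$$\Lambda_k=\prod_{n=0}^{k-1}\frac{\theta(Y_n)}{\theta'(Y_n)},\qquad\Lambda_{-k}=\prod_{n=-k}^{-1}\frac{\theta'(Y_n)}{\theta(Y_n)}.\tag{6}$$

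Define two symmetric kernels with values in $[0,1]$:

$$\rho(\theta,\theta')=\Pr\{\Lambda_k\le1\text{ for all }k\},\qquad\sigma(\theta,\theta')=\exp\Big(-E\ln\sum_{k\in\mathbb Z}\Lambda_k\Big).\tag{7}$$

For almost every pair, $\theta^v\ne\theta'^v$ for all $v\neq0$, so there are no ties $\Lambda_k=1$ with $k\ne0$. Sparre Andersen's formula [2, Sec. XII.7] states that a random walk $S_n$ stays nonpositive with probability $\exp(-\sum_n\Pr\{S_n>0\}/n)$. Applying it on each side of the transition gives, almost everywhere,

$$\rho(\theta,\theta')=\exp\Big(-\sum_{n\ge1}\frac{A_n}{n}\Big),\qquad A_n=\sum_{y\in\Sigma^n}\min\{P_\theta(y),P_{\theta'}(y)\},\tag{8}$$

where $P_\theta$ is the i.i.d. law.

Let $\beta=\sum_u\sqrt{\theta(u)\theta'(u)}$. Since $A_1^n\le A_n\le\beta^n$, we have $1-\beta\le\rho\le1-A_1$ almost everywhere. Since $E\sqrt{\Lambda_k}=\beta^{|k|}$, Jensen's inequality gives $\sigma\ge(1-\beta)^2/(1+\beta)^2$. Both kernels are therefore positive almost everywhere.

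We regard a kernel $g$ also as an integral operator on $L^2(J)$, with operator norm $\lambda(g)$, and set

$$I_C(g)=\langle1,g^C1\rangle=\int\prod_{i=1}^Cg(\theta_{i-1},\theta_i)\,dJ^K.$$

From now on,

$$(g,\tau)=(\rho,2\pi)\ \text{ in the pointwise case},\qquad(g,\tau)=(\sigma,2\pi e)\ \text{ in the average case}.$$

## III. The Minimax Redundancy

Define

$$V(N,K)=\frac{\Gamma(\alpha)^K}{\Gamma(\alpha K)}N^{\alpha K-1},\qquad F(N,C)=\ln V(N,K)+\ln I_C(g)-\frac{dK}{2}\ln\tau.\tag{9}$$

**Theorem 1:** For either criterion, as $N/K\to\infty$, uniformly in $C\ge0$,

$$R(N,C)=F(N,C)+o(K).$$

The upper bound is proved in Section IV and the lower bound in Appendix C.

Stirling's formula and Lemma 1 below give

$$F(N,C)=(\alpha K-1)\ln\frac NK+\kappa K-\frac12\ln K+O(1),\qquad\kappa=\ln\frac{\lambda(g)\Gamma(\alpha)(e/\alpha)^\alpha}{\tau^{d/2}}.\tag{10}$$

This yields (2), because $\alpha K-1=dK/2+C$. As an example with fixed $C$, a binary source with one transition has

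$$R^{\rm pw}(N,1)=2\ln N+\ln\frac{I_1(\rho)}{16}+o(1),\qquad R^{\rm av}(N,1)=2\ln N+\ln\frac{I_1(\sigma)}{16e}+o(1).$$

The usual analysis of a mixture $\sum_TW(T)Q(x\mid T)$ keeps only the true path, and it cannot reach this value. Any pointwise bound obtained in that way is at least $\ln\sum_T\sum_x\max_\Theta P(x\mid\Theta,T)$. By Lemmas 2 and 3, this is at least (9) with $|J|^K$ in place of $I_C(\rho)$, up to $o(K)$. On the other hand, $\int(1-A_1)\,dJ(\theta')$ is convex in $\theta$ and equals $(1-1/r)|J|$ at each vertex, so $I_C(\rho)\le(1-1/r)^C|J|^K$. For binary sources, the minimax value is thus asymptotically at least one bit per transition below every such bound.

We use three elementary lemmas, proved in Appendix A. The symbol $\zeta(\ell)$ denotes a bounded function tending to zero, which may change from line to line.

**Lemma 1:**

(a) Every nonzero symmetric kernel $h$ with values in $[0,1]$ satisfies $\lambda(h)^{C+2}/|J|\le I_C(h)\le|J|\lambda(h)^C$.

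(b) Let $g_n\to g$ and $b_n\to1$ in measure, all functions being nonnegative and uniformly bounded. Then $\lambda(g_n)\to\lambda(g)$. For each $\varepsilon>0$ and all large $n$, we have $\langle b_n,g_n^C1\rangle\le e^{\varepsilon K}I_C(g)$ simultaneously for all $C$. If the $g_n$ are symmetric and at most $1$, then also $I_C(g_n)\ge e^{-\varepsilon K}I_C(g)$.

**Lemma 2:** Let $v$ be the count vector of $\ell\ge1$ letters, and let $\hat\theta=v/\ell$.

(a) Uniformly in $v$, $\ln[\hat\theta^v/B(v)]\ge\frac d2\ln\frac{\ell}{2\pi}-\zeta(\ell)$.

(b) Uniformly on compact subsets of the interior of $\Delta$, $E_\theta\ln[\theta^v/B(v)]=\frac d2\ln\frac{\ell}{2\pi e}+o(1)$.

(c) Let $b\ge1$ be continuous, with $b>(2e)^{r/2}$ on the boundary of $\Delta$. Uniformly in $v$ and in $\theta\in\Delta$,

$$\ln\frac{\hat\theta^v}{b(\hat\theta)B(v)}\le\frac d2\ln\frac\ell{2\pi}+\zeta(\ell),\qquad E_\theta\ln\frac{\theta^v}{b(\theta)B(v)}\le\frac d2\ln\frac\ell{2\pi e}+\zeta(\ell).$$

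**Lemma 3:** For an integer $s\ge\alpha$, with $N>sK$ in the second inequality,

$$\sum_T\prod_i(\ell_i+s)^{d/2}\le V(N+2sK,K),\qquad\sum_{T:\,\min_i\ell_i\ge s}\ \prod_i\ell_i^{d/2}\ge V(N-sK,K).$$

## IV. A Mixture with Dependent Segments

In this section we replace the independent KT estimates of the segments by a mixture that links neighboring parameters through an approximation of $g$. The approximation is polynomial, which will make the mixture easy to update.

Call a polynomial in the coordinates of $\theta$, or of $(\theta,\theta')$, *positive* if its coefficients are nonnegative and it has no zero on $\Delta$, or on $\Delta^2$. By Bernstein approximation, every strictly positive continuous function is a uniform limit of positive polynomials.

Let $L\ge1$ be an integer. Choose a positive polynomial $b=b_L$ with $1\le b\le(2e)^{r/2}+1$ and $b>(2e)^{r/2}$ on the boundary, such that $b_L\to1$ in the interior as $L\to\infty$. We now define functions $G_y(\theta,\theta')$ indexed by words $y$.

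*Pointwise case.* For $y\in\Sigma^{2L}$ and $|k|\le L$, let $P^{(k)}_{\theta\theta'}(y)$ be the probability of $y$ when its first $L+k$ letters have law $\theta$ and the others have law $\theta'$. The set

$$S_y=\{(\theta,\theta'):P^{(k)}_{\theta\theta'}(y)\le P^{(0)}_{\theta\theta'}(y)\text{ for all }|k|\le L\}$$

is closed. Hence there are positive polynomials $H_y$ with $\mathbf 1_{S_y}\le H_y\le2$ and $\sum_y\int(H_y-\mathbf 1_{S_y})\,dJ^2\le1/L$. With $\emptyset$ denoting the empty word, put

$$G_y=b(\theta')H_y(\theta,\theta')P^{(0)}_{\theta\theta'}(y),\qquad G_\emptyset=b(\theta')/L.$$

Note that $\sum_y\mathbf 1_{S_y}P^{(0)}_{\theta\theta'}(y)=\Pr\{\Lambda_k\le1\text{ for }|k|\le L\}$, which decreases to $\rho$.

*Average case.* For $y=(Y_{-L},\dots,Y_{L-1})$, let $Z_L(\theta,\theta';y)$ be the sum $\sum_{|k|\le L}\Lambda_k$ with every denominator in (6) increased by $1/L$. It is continuous in $(\theta,\theta')$ and at least $1$. Put $h_L(\theta,\theta')=E\ln Z_L$. Then $h_L$ is continuous, and $e^{-h_L}\downarrow\sigma$ by monotone convergence. Choose a positive polynomial $H$ with $e^{-h_L}\le H\le e^{-h_L}+1/L$. Only the empty word is used, with

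$$G_\emptyset=b(\theta')H(\theta,\theta').$$

In both cases $\tilde g=\sum_yG_y$ is bounded uniformly in $L$ and tends to $g$ in measure. Given $\varepsilon\in(0,1]$, Lemma 1 allows us to fix $L$ so that

$$\lambda(\tilde g)\le e^\varepsilon\lambda(g),\qquad\langle b,\tilde g^C1\rangle\le e^{\varepsilon K}I_C(g)\quad\text{for all }C.\tag{11}$$

For words $\mathbf y=(y_1,\dots,y_C)$, and $y_0=\emptyset$, define a distribution $P(x\mid\Theta,T,\mathbf y)$ as follows. Segment $i$ begins with the word $y_i$, continues with i.i.d. letters of law $\theta_i$, and is cut off after $\ell_i$ letters in all. Set

$$\tilde Q(x\mid T)=\sum_{\mathbf y}\int b(\theta_0)\prod_{i=1}^CG_{y_i}(\theta_{i-1},\theta_i)\,P(x\mid\Theta,T,\mathbf y)\,dJ^K,\tag{12}$$

$$U_s(x)=\sum_T\tilde Q(x\mid T)\prod_{i=0}^C(\ell_i+s)^{d/2},\tag{13}$$

where the last sum is over paths with $C$ transitions.

**Proposition 1:** There is an $s_0$, depending only on $r$ and $\varepsilon$, such that for all $s\ge s_0$ and all $0\le C<N$,

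$$R(U_s;N,C)\le\varepsilon K-\frac{dK}2\ln\tau.$$

The proof is in Appendix B.

*Proof of the upper bound in Theorem 1:* Fix an integer $s\ge\max(s_0,\alpha)$. For every $T$, the total mass of $\tilde Q(\cdot\mid T)$ is $\langle b,\tilde g^C1\rangle$. By (11) and Lemma 3, the mass of $U_s$ is at most $e^{\varepsilon K}I_C(g)V(N+2sK,K)$. Normalizing $U_s$ gives

$$R(N,C)\le F(N,C)+2\varepsilon K+2\alpha sK/m.$$

Let $m\to\infty$ and then $\varepsilon\to0$. ∎

## V. A Strongly Sequential Linear Per-Letter Complexity Scheme

The code of Section IV depends on $N$ and $C$. To remove this dependence, we construct two independent processes. One generates the parameters and words, and the other generates the path.

*Parameters and words.* Expand the $G_y$ into monomials $a_\xi\theta^{p(\xi)}\theta'^{q(\xi)}$ with $a_\xi>0$. The *label* $\xi$ ranges over a finite set and also records the word $y(\xi)$. Likewise, expand $b$ into monomials $a_\xi\theta^{q(\xi)}$, indexed by separate *initial labels* that carry the empty word.

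The matrix $B(q(\xi)+p(\xi'))a_{\xi'}$ on noninitial labels has positive entries. Let $\tilde\lambda$ be its Perron eigenvalue and $\chi$ a positive right eigenvector. Then

$$\varphi(\theta)=\sum_\xi a_\xi\chi(\xi)\theta^{p(\xi)}$$

is a positive polynomial. It satisfies $\int\theta^{q(\xi)}\varphi\,dJ=\tilde\lambda\chi(\xi)$, and hence $\tilde g\varphi=\tilde\lambda\varphi$. In particular, $\tilde\lambda\le\lambda(\tilde g)$.

Draw an initial label $\xi_0$ with probability proportional to $a_{\xi_0}\int\theta^{q(\xi_0)}\varphi\,dJ$. Continue as a Markov chain, moving from $\xi$ to a noninitial $\xi'$ with probability proportional to $B(q(\xi)+p(\xi'))a_{\xi'}\chi(\xi')$. Given the labels, put $y_i=y(\xi_i)$ and draw the $\theta_i$ independently, with $J$-densities proportional to $\theta^{q(\xi_i)+p(\xi_{i+1})}$. Multiplying these factors and summing over the labels shows that $(\theta_0,\dots,\theta_C,y_1,\dots,y_C)$ has density

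$$\frac{b(\theta_0)\varphi(\theta_C)}{\tilde\lambda^C\langle b,\varphi\rangle}\prod_{i=1}^CG_{y_i}(\theta_{i-1},\theta_i).\tag{14}$$

Given the labels, the letters following $y_i$ are predicted by a KT estimate whose counts start at $q(\xi_i)+p(\xi_{i+1})$.

*The path.* The factor $(\ell+s)^{d/2}$ in (13) calls for gamma-distributed lengths of unknown scale. Write $z=\ell+s$, and for $j\ge0$ define

$$\mu_j=\frac s\alpha(1+\varepsilon)^j,\qquad f_j(z)=\frac{z^{\alpha-1}e^{-z/\mu_j}}{\Gamma(\alpha)\mu_j^\alpha},\qquad\eta(j\mid z)=\frac{\mu_j\mathbf 1\{\mu_j\le2z\}}{\sum_{k:\,\mu_k\le2z}\mu_k}.$$

Let $\omega:\mathbb N\to(0,1]$ be nonincreasing, with

$$\sum_{n\ge1}\frac{\omega(n)}n<\infty.\tag{15}$$

Each finite segment passes a scale index to its successor. The first segment has length $\ell$ and passes $j'$ with probability $c_\omega\omega(\ell)\ell^{-1}\eta(j'\mid z)$, where $c_\omega$ makes these probabilities sum to $1/2$. A segment that receives $j$ has length $\ell$ and passes $j'$ with probability

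$$e^{-2\varepsilon}f_j(z)\,\mathbf 1\{z\le D\mu_j,\ j'=j\}+\frac\varepsilon2\,\frac{\mu_j}{z(z+1)}\,\mathbf 1\{z>\mu_j\}\,\eta(j'\mid z).\tag{16}$$

With the remaining probability, a segment is infinite. The constant $D\ge1$ is fixed in Appendix D.

We take an integer $s\ge\max(s_0,\alpha)$ so large that $f_j\le\varepsilon$ for all $j$. By unimodality, the first term of (16) sums to at most $e^{-2\varepsilon}(1+\varepsilon)\le e^{-\varepsilon}$. The second sums to at most $\varepsilon/2\le1-e^{-\varepsilon}$. The process is therefore well defined.

Let $Q$ be the law of the infinite sequence produced from the two processes by the rule defining $P(x\mid\Theta,T,\mathbf y)$.

**Theorem 2:** For either criterion, every $\varepsilon>0$, and every nonincreasing $\omega:\mathbb N\to(0,1]$ satisfying (15), there are a strongly sequential assignment $Q$ and a constant $M$ such that, for all $0\le C<N$,

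$$R(Q;N,C)\le F(N,C)+\varepsilon K+\ln\frac1{\omega(N)}+M\Big(1+\frac{K^2}N\Big).\tag{17}$$

The conditional distribution of the $n$th letter is computed deterministically with $O(n)$ operations and $O(n)$ stored numbers.

Operations on real numbers, including evaluations of elementary functions and of $\omega$, are counted at unit cost. The constants depend on $r$, $\varepsilon$, and $\omega$.

By Theorem 1, once $N/K$ exceeds a constant, (17) gives

$$R(Q;N,C)\le R(N,C)+2\varepsilon K+\ln\frac1{\omega(N)}+M.$$

The choice $\omega(n)=(\ln(n+2))^{-1-\varepsilon}$ yields (3). Averaging the schemes for the two criteria gives one scheme that satisfies both bounds, at an extra cost of $\ln2$.

The proof uses the following lemma, proved in Appendix D.

**Lemma 4:** Let $W_N(T)$ be the probability that the transitions up to time $N$ are exactly those of $T$. There is a $c>0$, independent of $N$, $C$, and $T$, such that

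$$W_N(T)\ge c\,\omega(N)\,e^{-(\alpha+3)\varepsilon K}\,\frac{\prod_i(\ell_i+s)^{d/2}}{V(N+sK,K)}.$$

*Proof of Theorem 2:* Since $\varphi$ is bounded away from zero, (14) gives $Q(x\mid T)\ge c'\tilde\lambda^{-C}\tilde Q(x\mid T)$ for a constant $c'>0$. Keeping only the paths with $C$ transitions and applying Lemma 4,

$$Q(x)\ge\frac{cc'\,\omega(N)e^{-(\alpha+3)\varepsilon K}}{\tilde\lambda^C\,V(N+sK,K)}\,U_s(x).$$

By (11) and Lemma 1(a), $C\ln\tilde\lambda\le\ln I_C(g)+\varepsilon K+O(1)$. Also, $\ln V(N+sK,K)\le\ln V(N,K)+\alpha sK^2/N$. Proposition 1 now gives (17) with $(\alpha+5)\varepsilon$ in place of $\varepsilon$, and we rescale $\varepsilon$.

It remains to compute $Q$. We use the forward recursion on a transition diagram. A state at time $n$ consists of the start $t$ of the current segment, its two labels $(\xi_i,\xi_{i+1})$, and a *mode*.

The first segment has a mode of its own. Any other segment has as its mode the received index $j$, for as long as $n-t+1+s\le D\mu_j$. When this first fails, the first term of (16) is no longer possible. The state is then split, with the appropriate conditional probabilities, between two modes, "finite" and "infinite." Given that the segment is finite, $(\ell,j')$ has law proportional to $\eta(j'\mid z)/[z(z+1)]$ on $z\ge n-t+1+s$. This law does not involve $j$, so $j$ can be forgotten without approximation.

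Every index drawn by time $n$ has $\mu_j\le2(n+s)$, and mode $j$ occurs with at most $D\mu_j$ values of $t$. Summing the geometric series shows that there are $O(n)$ states.

Each state stores its letter counts and the running sum of its length probabilities. Its next-letter probabilities, given by its word or its KT estimate, and its probability of ending then take $O(1)$ operations. The law $\eta(\cdot\mid z)$ depends on $z$ only through $\max\{k:\mu_k\le2z\}$. We therefore collect the weight of the segments that end by drawing from $\eta$ in $O(\log n)$ silent nodes, indexed by this value and by $\xi_{i+1}$, and redistribute it along $O(\log^2n)$ edges. Every other node has a bounded number of outgoing edges, so one update takes $O(n)$ operations. ∎

## VI. The Cost of an Unknown Horizon

We now show that condition (15) cannot be weakened, even if $C$ is known and computation is unlimited.

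**Theorem 3:** Fix $C\ge1$ and either criterion, and let $\omega:\mathbb N\to(0,1]$ be nonincreasing. A strongly sequential $Q$ with

$$R(Q;N,C)\le R(N,C)+\ln\frac1{\omega(N)}+O(1)\qquad(N\to\infty)$$

exists if and only if $\sum_n\omega(n)/n<\infty$.

In particular, every strongly sequential scheme exceeds the minimax redundancy by more than $\ln\ln N$ for infinitely many $N$.

*Proof:* Sufficiency follows from Theorems 1 and 2.

For necessity, put $N_j=(2K)^j$ and fix a small $\delta>0$. For large $j$, apply Proposition 2(b) of Appendix C to the paths of length $N_j$ whose segments all have length at least $N_{j-1}$. By Lemma 3, the resulting prior has mutual information at least $(\alpha K-1)\ln N_j-O(1)$. By Theorem 1, this is $R(N_j,C)-O(1)$ for either criterion. Since $R^{\rm av}\le R^{\rm pw}$, inequality (5) shows that the mixture $\bar P_j$ on $\Sigma^{N_j}$ satisfies

$${\rm KL}(\bar P_j\|Q)\le-\ln\omega(N_j)+O(1).\tag{18}$$

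Let $\mathcal E_j$ be the event that the first $N_j$ letters contain two blocks of length $N_{j-1}$ whose empirical distributions are at least $\delta/2$ apart. Under $\bar P_j$, the first $N_{j-1}$ letters lie in one segment, and $\|\theta_0-\theta_1\|\ge\delta$. With $e_i=2rN_i\exp(-\delta^2N_{i-1}/8)$, Hoeffding's inequality gives

$$\bar P_j(\mathcal E_j^c)\le e_j,\qquad\bar P_j(\mathcal E_i)\le e_i\quad(1\le i<j).$$

Define

$$\phi_j=2^{-j}+\mathbf 1_{\mathcal E_j}\,2^{-\sum_{i<j}\mathbf 1_{\mathcal E_i}}.$$

Then $\sum_j\phi_j\le3$ on every infinite sequence, and

$$E_{\bar P_j}\ln\phi_j\ge-\Big(\sum_ie_i+je_j\Big)\ln2\ge-O(1).$$

Jensen's inequality gives ${\rm KL}(\bar P_j\|Q)\ge E_{\bar P_j}\ln\phi_j-\ln E_Q\phi_j$. Together with (18), this yields $\omega(N_j)=O(E_Q\phi_j)$. Hence $\sum_j\omega(N_j)<\infty$, and (15) follows because $\omega$ is nonincreasing. ∎

## VII. Summary and Conclusions

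We determined the pointwise and average minimax redundancies of PSMS's to within $o(1)$ per segment, for any sublinear number of transitions. A strongly sequential scheme of linear per-letter complexity comes within any fixed $\varepsilon$ per segment of these values, apart from a constant and a horizon cost characterized by Theorem 3.

The results are asymptotic, for a fixed alphabet. We have not estimated the rate of convergence in Theorem 1, and the constants in Theorem 2 may grow rapidly as $\varepsilon$ decreases.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1:* The upper bound in (a) is immediate. The operator $h$ is compact and symmetric, with a nonnegative kernel. Taking the absolute value of a maximizer of $|\langle f,hf\rangle|$ gives a unit eigenfunction $f\ge0$ with eigenvalue $\lambda(h)$. Pointwise, $\lambda(h)f=hf\le|J|^{1/2}$. Substituting $1\ge\lambda(h)|J|^{-1/2}f$ twice in $\langle1,h^C1\rangle$ gives the lower bound.

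In (b), $g_n\to g$ in Hilbert–Schmidt norm, so $\lambda(g_n)\to\lambda(g)>0$. Part (a) and the bound $\langle b_n,g_n^C1\rangle=O(\lambda(g_n)^C)$ prove both claims for all $C\ge C_0(\varepsilon)$ and all large $n$. Bounded convergence handles the finitely many $C<C_0$. ∎

*Proof of Lemma 2:* Let $\gamma(k)=\ln[\sqrt{2\pi}\,k^ke^{-k}/\Gamma(k+1/2)]$. Then

$$\gamma(k)-\gamma(k+1)=\ln(k+\tfrac12)-\int_k^{k+1}\ln t\,dt\ge0,$$

so $\gamma$ decreases from $\frac12\ln2$ to $0$. Stirling's formula for $\Gamma(\ell+r/2)$ gives

$$\ln\frac{\hat\theta^v}{B(v)}=\frac d2\ln\frac\ell{2\pi}+\sum_u\gamma(v_u)+O(1/\ell),\tag{A.1}$$

which proves (a).

On an interior compact set, $E_\theta\gamma(v_u)\to0$ uniformly, and

$${\rm KL}(\hat\theta\|\theta)=\sum_u\frac{(\hat\theta(u)-\theta(u))^2}{2\theta(u)}+O(\|\hat\theta-\theta\|^3).$$

Thus $E_\theta\ln(\hat\theta^v/\theta^v)=d/2+O(\ell^{-1/2})$, which proves (b).

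For (c), choose $\delta>0$ such that $b\ge(2e)^{r/2}$ wherever some coordinate is below $\delta$. There $\ln b\ge\sum_u\gamma(v_u)+d/2$, so (A.1) and $\theta^v\le\hat\theta^v$ suffice. Elsewhere, use $v_u\ge\delta\ell$ in (A.1) for the first inequality, and (b) for the second. ∎

*Proof of Lemma 3:* Comparing coefficients in $((1-t)^{-\alpha})^K=(1-t)^{-\alpha K}$ gives

$$\sum_{n_0+\dots+n_C=n}\ \prod_i\frac{\Gamma(n_i+\alpha)}{n_i!}=\frac{\Gamma(\alpha)^K}{\Gamma(\alpha K)}\,\frac{\Gamma(n+\alpha K)}{n!}.$$

Use $n^{a-1}\le\Gamma(n+a)/n!\le(n+a)^{a-1}$, valid for $a\ge1$. Take $n_i=\ell_i+s$ for the first claim and $n_i=\ell_i-s$ for the second. ∎

## Appendix B: Proof of Proposition 1

Call a transition of $T$ *marked* if both adjacent segments are longer than $2L$. Its *window* is $y_i=(x_{t_i-L},\dots,x_{t_i+L-1})$. These windows are disjoint. Every unmarked transition borders a segment of length at most $2L$, so a bounded loss per unmarked transition can be included in $\sum_i\zeta(\ell_i)$. Here $\zeta$ may depend on $L$ and on the polynomials, but not on $s$, $N$, $C$, the source, or $x$. We assume $s\ge2L$.

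Given $x$ and $T$, let the $\vartheta_i$ be independent, with $J$-densities $\theta^{v_i}/B(v_i)$. These are Dirichlet laws, whose means and variances give $E\|\vartheta_i-\hat\theta_i\|=O(\ell_i^{-1/2})$ uniformly. For a positive continuous function $\Phi$, Jensen's inequality gives

$$\ln\int P(x\mid\Theta,T)\Phi(\Theta)\,dJ^K\ge\sum_i\ln B(v_i)+E\ln\Phi(\vartheta_0,\dots,\vartheta_C).\tag{B.1}$$

Below, $\ln\Phi$ is a sum of terms from a fixed finite family of continuous functions of one or two parameters, and each parameter occurs in a bounded number of terms. By uniform continuity, replacing each $\vartheta_i$ by a point at expected distance $O(\ell_i^{-1/2})$ changes $E\ln\Phi$ by at most $\sum_i\zeta(\ell_i)$.

*Pointwise case.* Fix $x$, and let $(\hat\Theta,T)$ maximize $P(x\mid\Theta,T)$. Then each $\hat\theta_i$ is the empirical distribution of its segment. Moving one marked transition by at most $L$ gives a valid path and cannot increase the likelihood, which is positive. Hence $(\hat\theta_{i-1},\hat\theta_i)\in S_{y_i}$, and $H_{y_i}(\hat\theta_{i-1},\hat\theta_i)\ge1$.

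Obtain $T'$ by moving every marked transition from $t_i$ to $t_i-L$. In the sum (12) for $T'$, keep only the term that uses the window at each marked transition and the empty word at the others. Letters outside the windows have the same parameter under $T$ and $T'$. The factors $P^{(0)}$ in the $G_{y_i}$ supply the probabilities of the windows under $T$. Therefore $\tilde Q(x\mid T')$ is at least the integral in (B.1), with

$$\Phi(\Theta)=\prod_{i=0}^Cb(\theta_i)\prod_{\rm marked}H_{y_i}(\theta_{i-1},\theta_i)\prod_{\rm unmarked}\frac1L.$$

Replacing $\vartheta_i$ by $\hat\theta_i$ gives

$$\ln\tilde Q(x\mid T')\ge\sum_i\big[\ln\big(b(\hat\theta_i)B(v_i)\big)-\zeta(\ell_i)\big].$$

The segments of $T'$ have lengths at least $\ell_i-2L$. By (13) and Lemma 2(c),

$$\ln\frac{P(x\mid\hat\Theta,T)}{U_s(x)}\le\sum_i\Big[\frac d2\ln\frac{\ell_i}{\tau(\ell_i+s-2L)}+\zeta(\ell_i)\Big].\tag{B.2}$$

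*Average case.* Fix the true source $(\Theta^*,T)$. Consider all paths $T'$ obtained by moving each marked transition by at most $L$. They are distinct valid paths, with segment lengths at least $\ell_i-2L$. For interior $\Theta$, the disjointness of the windows gives

$$\sum_{T'}P(x\mid\Theta,T')\ge P(x\mid\Theta,T)\prod_{\rm marked}Z_L(\theta_{i-1},\theta_i;y_i).$$

So $\sum_{T'}\tilde Q(x\mid T')$ is at least the integral in (B.1), with

$$\Phi(\Theta)=\prod_{i=0}^Cb(\theta_i)\prod_{i=1}^CH(\theta_{i-1},\theta_i)\prod_{\rm marked}Z_L(\theta_{i-1},\theta_i;y_i).$$

Average (B.1) over $x$. Now $E\|\vartheta_i-\theta_i^*\|=O(\ell_i^{-1/2})$, so we may replace $\vartheta_i$ by $\theta^*_i$. A marked transition then contributes $\ln H+h_L\ge0$, and an unmarked one contributes a bounded amount. By Lemma 2(c), $E\ln[P(X\mid\Theta^*,T)/U_s(X)]$ is at most the right side of (B.2).

Finally, choose $\ell^*$ so that $\zeta(\ell)\le\varepsilon$ for $\ell\ge\ell^*$. For $s$ large enough, $\frac d2\ln\frac{\ell}{\ell+s-2L}+\zeta(\ell)\le\varepsilon$ holds also for the finitely many $\ell<\ell^*$. Each summand in (B.2) is then at most $\varepsilon-\frac d2\ln\tau$. ∎

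## Appendix C: Proof of the Lower Bound in Theorem 1

For $C=0$, the formula $R(N,0)=\frac d2\ln(N/\tau)+\ln|J|+o(1)$ is the result of [16], [17]. Assume $C\ge1$.

Fix a small $\delta>0$. Call a pair $(\theta,\theta')$ *separated* if all its coordinates are at least $\delta$ and $\|\theta-\theta'\|\ge\delta$. Define two kernels that vanish on all other pairs. On separated pairs, let $\sigma_\delta=\sigma$, and let $\rho_\delta=\Pr\{\Lambda_k\le1-\delta\text{ for all }k\ne0\}$ if this probability is at least $\delta$, with $\rho_\delta=0$ otherwise.

Write $g_\delta$ for the relevant kernel. It is symmetric, and $g_\delta\to g$ almost everywhere as $\delta\to0$. For $\rho$, this holds because there are no ties and $\Lambda_k\to0$ almost surely as $|k|\to\infty$.

Call $(\Theta,T)$ *admissible* if all neighboring parameters are separated and all $\ell_i\ge\sqrt m$.

**Proposition 2:** Let $m\to\infty$ with $2\le K\le3\ln^2m$ and $\delta$ fixed. For any nonempty set $\mathcal T$ of paths with all $\ell_i\ge\sqrt m$, put

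$$\mathcal Z=I_C(g_\delta)\sum_{T\in\mathcal T}\prod_i(\ell_i/\tau)^{d/2}.$$

(a) In the pointwise case, $R^{\rm pw}(N,C)\ge\ln\mathcal Z-o(K)$.

(b) In the average case, some prior on admissible sources with $T\in\mathcal T$ has $I(\Theta,T;X)\ge\ln\mathcal Z-o(K)$.

*Proof:* Let $w=\lceil m^{1/10}\rceil$. Call $x$ *typical* for an admissible source if, inside each segment $i$:

- every block of $w$ letters has empirical distribution within $\delta/5$ of $\theta_i$;
- every block of $w^4$ letters has empirical distribution within $w^{-3/2}$ of $\theta_i$.

Since $N\le3m\ln^2m$, Hoeffding's inequality bounds the probability of an atypical $x$ by

$$2rN\big(e^{-2w\delta^2/25}+e^{-2w}\big)\le e^{-cw}\tag{C.1}$$

for some $c=c(\delta)>0$ and all large $m$.

Suppose that $x$ is typical for two admissible sources $(\Theta,T)$ and $(\Theta',T')$. If no transition of $T'$ were within $w$ of $t_i$, the two $w$-blocks adjacent to $t_i$ would lie in one segment of $T'$. This would give $\|\theta_{i-1}-\theta_i\|\le4\delta/5$, a contradiction. Both paths have $C$ transitions, spaced more than $2w$ apart, so

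$$|t_i-t_i'|\le w\quad\text{for all }i.\tag{C.2}$$

Corresponding segments therefore share a block of $w^4$ letters, and $\|\theta_i-\theta_i'\|\le2w^{-3/2}$.

For $t\le t'$, define $\Lambda_i^\Theta(t,t')=\prod_{t\le n<t'}\theta_{i-1}(x_n)/\theta_i(x_n)$, and let $\Lambda_i^\Theta(t',t)$ be its reciprocal. The preceding bound gives

$$\big|\ln\Lambda_i^\Theta(t,t')-\ln\Lambda_i^{\Theta'}(t,t')\big|\le\frac8{\delta\sqrt w}=o(1)\qquad(|t-t'|\le2w).\tag{C.3}$$

Under $(\Theta,T)$, the families $\{\Lambda_i^\Theta(t_i,t_i+k):|k|\le2w\}$ are independent over $i$ and distributed as in (6).

(a) Let $\mathcal A(\Theta,T)$ be the set of typical $x$ such that $\Lambda_i^\Theta(t_i,t_i+k)\le1-\delta$ for all $i$ and $0<|k|\le w$. Let $\mathcal A_T$ be its union over admissible $\Theta$.

The sets $\mathcal A_T$ are disjoint for large $m$. Indeed, suppose that $x\in\mathcal A(\Theta,T)\cap\mathcal A(\Theta',T')$ and $t_i\ne t_i'$. By (C.2),

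$$\Lambda_i^\Theta(t_i,t_i')\,\Lambda_i^{\Theta'}(t_i',t_i)\le(1-\delta)^2,$$

whereas by (C.3) this product is $1+o(1)$.

If $\prod_i\rho_\delta(\theta_{i-1},\theta_i)$ is nonzero, it is at least $\delta^C$, and $e^{-cw}=o(\delta^C)$. Independence and (C.1) thus give

$$P(\mathcal A_T\mid\Theta,T)\ge(1-o(1))\prod_i\rho_\delta(\theta_{i-1},\theta_i).$$

Since $\prod_iB(v_i)=\int P(x\mid\Theta,T)\,dJ^K$, Lemma 2(a) shows that the sum in (4) is at least

$$\sum_{T\in\mathcal T}\sum_{x\in\mathcal A_T}\prod_i\hat\theta_i^{v_i}\ge e^{-o(K)}\sum_{T\in\mathcal T}\prod_i\Big(\frac{\ell_i}{2\pi}\Big)^{d/2}\int P(\mathcal A_T\mid\Theta,T)\,dJ^K\ge e^{-o(K)}\mathcal Z.$$

(b) Use the prior whose density, for $T\in\mathcal T$, is

$$p(\Theta,T)=\mathcal Z^{-1}\prod_{i=0}^C\Big(\frac{\ell_i}{2\pi e}\Big)^{d/2}\prod_{i=1}^C\sigma_\delta(\theta_{i-1},\theta_i).$$

By the nonnegativity of divergence, $I(\Theta,T;X)\ge E\ln[q(\Theta,T\mid X)/p(\Theta,T)]$ for every conditional subprobability density $q$. We construct one.

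Given $x$, select an admissible $(\Theta',T')$ for which $x$ is typical, if one exists. Let $q_i(t\mid x)$ be the distribution proportional to $\Lambda_i^{\Theta'}(t_i',t)$ on $|t-t_i'|\le w$. If none exists, put $q_i=0$. Define

$$q(T\mid x)=\Big(1-\frac1m\Big)\prod_{i=1}^Cq_i(t_i\mid x)+\frac1{mN^C},\qquad q(\Theta,T\mid x)=q(T\mid x)\prod_{i=0}^C\frac{\theta_i^{v_i}}{B(v_i)}.$$

If $x$ is typical for the true source $(\Theta,T)$, then (C.2) and (C.3) give

$$-\ln q_i(t_i\mid x)\le\ln\sum_{|k|\le2w}\Lambda_i^\Theta(t_i,t_i+k)+o(1).$$

The logarithm on the right is nonnegative for every $x$, and its expectation is at most $-\ln\sigma(\theta_{i-1},\theta_i)$. Atypical sequences contribute at most $e^{-cw}\ln(mN^C)=o(1)$ to the expectation of $-\ln q(T\mid X)$. With Lemma 2(b), we obtain, uniformly on the support of the prior,

$$E_{\Theta,T}\ln q(\Theta,T\mid X)\ge\sum_{i=1}^C\ln\sigma(\theta_{i-1},\theta_i)+\sum_{i=0}^C\frac d2\ln\frac{\ell_i}{2\pi e}-o(K).$$

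The right side equals $\ln p(\Theta,T)+\ln\mathcal Z-o(K)$. Averaging over the prior proves (b). ∎

We now complete the proof of Theorem 1. If $K\le3\ln^2m$, let $\mathcal T$ contain all paths with $\min_i\ell_i\ge\lceil\sqrt m\rceil$. By Lemma 3 and Lemma 1(b), for any $\varepsilon>0$ we can fix $\delta$ so that $\ln\mathcal Z\ge F(N,C)-\varepsilon K-o(K)$. Proposition 2 and (5) give the lower bound in this range.

If $K>3\ln^2m$, write $K=\sum_jK_j$ with $\lceil\ln^2m\rceil\le K_j<2\lceil\ln^2m\rceil$. Divide the $N$ letters into consecutive blocks whose lengths differ from $K_jm$ by less than one. Our class contains all products of sources with $K_j$ segments in block $j$. For such products, the sums in (4) multiply, and the mutual informations of independent priors add.

Each block is in the range already treated. By (10), it contributes at least $K_j(\alpha\ln m+\kappa-o(1))$. The total is $K(\alpha\ln m+\kappa)-o(K)$, which is at least $F(N,C)-o(K)$, again by (10). ∎

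## Appendix D: Proof of Lemma 4

Here $c$ denotes positive constants that depend only on $r$, $\varepsilon$, and $\omega$. If $C=0$, then $W_N(T)\ge1/2$ and the fraction in the lemma equals $1$. Let $C\ge1$.

Put $N'=N+sK$, and choose $j^*$ so that $\mu=\mu_{j^*}$ satisfies

$$\frac{N'}{\alpha K}\le\mu<(1+\varepsilon)\frac{N'}{\alpha K}.\tag{D.1}$$

Write $f=f_{j^*}$. We claim that, for any finite lengths $\ell_0,\dots,\ell_C$ and $z_i=\ell_i+s$, the probability that the first $K$ segments have these lengths is at least

$$c\,\omega(\ell_0)\,e^{-2\varepsilon K}\prod_if(z_i).\tag{D.2}$$

We exhibit one sequence of scale indices that achieves this. Let $j(z)$ be the largest $j\le j^*$ with $\mu_j\le2z$. Then

$$\mu_{j(z)}\ge\min(z,\mu),\qquad\eta(j(z)\mid z)\ge\frac{\varepsilon\mu_{j(z)}}{4z}.$$

With $\nu=z/\mu$, we also have $zf(z)=\nu^\alpha e^{-\nu}/\Gamma(\alpha)$. There are three kinds of steps.

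1) The first segment passes $j'=j(z)$. This has probability at least

$$c\,\omega(\ell_0)\frac{\mu_{j'}}{z^2}\ge c\,\omega(\ell_0)f(z)\frac\mu{\mu_{j'}}\cdot\min(\nu,\nu^{-1})\,\nu^{-\alpha}e^\nu.$$

The factor after the dot is bounded away from zero, because $\alpha\ge1$.

2) A later segment that receives $j$ keeps it if $j=j^*$ and $z\le D\mu$, or if $j<j^*$ and $z\le\mu_j$. This has probability at least $e^{-2\varepsilon}f_j(z)\ge e^{-2\varepsilon}f(z)$, since $t^{-\alpha}e^{-z/t}$ decreases in $t$ for $t\ge z$.

3) In every other case $z>\mu_j$, and the segment passes $j'=j(z)$. By the second term of (16), this has probability at least

$$\frac{\varepsilon^2\mu_j\mu_{j'}}{16z^3}\ge f(z)\frac{\mu_j}{\mu_{j'}}\,\psi(\nu),\qquad\psi(\nu)=\frac{\varepsilon^2\Gamma(\alpha)}{16}\min(1,\nu^{-2})\,\nu^{-\alpha}e^\nu.$$

The function $\psi$ is bounded away from zero and tends to infinity at both $0$ and $\infty$. Fix $D\ge1$ so that $\psi\ge1$ outside $[1/D,D]$. This choice depends only on $r$ and $\varepsilon$.

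The index never decreases along our sequence. A step of the third kind with $\nu\in[1/D,D]$ has $j<j'$ and $\mu/D\le\mu_{j'}\le\mu$. There are therefore at most $1+\ln D/\ln(1+\varepsilon)$ such steps, and the product of all the factors $\psi$ is at least $c$. The ratios of scales telescope to $\mu$ divided by the last scale, which is at least $1$. This proves (D.2).

The last segment of $T$ may continue beyond time $N$ by any $k\ge0$ letters, and

$$\sum_{k\ge0}f(z_C+k)\ge f(z_C)\sum_{k\ge0}e^{-k/\mu}\ge\mu f(z_C).$$

Summing (D.2) over $k$, and using $\omega(\ell_0)\ge\omega(N)$ and $\sum_iz_i=N'$, we obtain

$$W_N(T)\ge c\,\omega(N)e^{-2\varepsilon K}\,\frac{\mu^{1-\alpha K}e^{-N'/\mu}}{\Gamma(\alpha)^K}\prod_iz_i^{d/2}.$$

By (D.1) and Stirling's formula,

$$\mu^{1-\alpha K}e^{-N'/\mu}\ge e^{-\alpha\varepsilon K}\Big(\frac{\alpha K}{N'}\Big)^{\alpha K-1}e^{-\alpha K}\ge\frac{c\,e^{-\alpha\varepsilon K}}{\sqrt K}\,\frac{\Gamma(\alpha K)}{N'^{\,\alpha K-1}}.$$

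Since $K^{-1/2}\ge ce^{-\varepsilon K}$, the lemma follows. ∎

## References

[1] B. S. Clarke and A. R. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," *J. Statist. Plann. Inference*, vol. 41, pp. 37–60, 1994.

[2] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York: Wiley, 1971.

[3] L. J. Fitzgibbon, D. L. Dowe, and L. Allison, "Change-point estimation using new minimum message length approximations," in *Proc. PRICAI*, 2002.

[4] A. György, T. Linder, and G. Lugosi, "Efficient tracking of large classes of experts," *IEEE Trans. Inform. Theory*, vol. 58, pp. 6709–6725, 2012.

[5] D. V. Hinkley, "Inference about the change-point in a sequence of random variables," *Biometrika*, vol. 57, pp. 1–17, 1970.

[6] W. M. Koolen and S. de Rooij, "Universal codes from switching strategies," *IEEE Trans. Inform. Theory*, vol. 59, pp. 7168–7185, 2013.

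[7] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inform. Theory*, vol. IT-27, pp. 199–207, 1981.

[8] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inform. Theory*, vol. 39, pp. 1962–1967, 1993.

[9] C. Monteleoni and T. Jaakkola, "Online learning of non-stationary sequences," in *Advances in Neural Information Processing Systems 16*, 2003.

[10] G. I. Shamir and D. J. Costello, Jr., "Asymptotically optimal low-complexity sequential lossless coding for piecewise-stationary memoryless sources—Part I: The regular case," *IEEE Trans. Inform. Theory*, vol. 46, pp. 2444–2467, 2000.

[11] G. I. Shamir and N. Merhav, "Low-complexity sequential lossless coding for piecewise-stationary memoryless sources," *IEEE Trans. Inform. Theory*, vol. 45, pp. 1498–1519, 1999.

[12] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inform. Transm.*, vol. 23, no. 3, 1987.

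[13] J. Veness, M. White, M. Bowling, and A. György, "Partition tree weighting," in *Proc. Data Compression Conf.*, 2013.

[14] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inform. Theory*, vol. 42, pp. 2210–2217, 1996.

[15] F. M. J. Willems and M. Krom, "Live-and-die coding for binary piecewise i.i.d. sources," in *Proc. IEEE Int. Symp. Information Theory*, 1997, p. 68.

[16] Q. Xie and A. R. Barron, "Minimax redundancy for the class of memoryless sources," *IEEE Trans. Inform. Theory*, vol. 43, pp. 646–657, 1997.

[17] Q. Xie and A. R. Barron, "Asymptotic minimax regret for data compression, gambling, and prediction," *IEEE Trans. Inform. Theory*, vol. 46, pp. 431–445, 2000.
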